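# Nested Null Spaces in Games of Ordered Preference: A Short Proof of Primal Equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a game of ordered preference (GOOP), every player minimizes several objectives in a strict order of priority. Replacing each level by its Karush–Kuhn–Tucker (KKT) conditions produces a "complete" system whose size is exponential in the number of levels. Lee, Li, Peters, Bakirtzis, and Fridovich-Keil introduced a "reduced" system of polynomial size. Their main theorem states that the two systems have the same primal solutions for partially convex quadratic objectives and linear constraints, with strict complementarity at the innermost level if inequalities are present. We give a short proof. Both systems say that the gradient of each objective is orthogonal to the directions left free by the higher priorities. With equality constraints, this follows by projecting an affine set. With inequalities, it follows from one application of the product rule to a single KKT step. The rank assumptions of the original theorem are not needed. We also show that strict complementarity cannot be omitted, although the reduced system describes the equilibria exactly without it.

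**Key words.** Lexicographic optimization, generalized Nash equilibrium, KKT conditions, quadratic programming

**MSC codes.** 90C20, 90C46, 91A65

## 1. Introduction

Many decisions involve goals that cannot be traded against one another. A vehicle, for instance, may save fuel only insofar as this costs nothing in safety. Games of ordered preference [4, 1] model several interacting agents of this kind. The optimality conditions of [4] treat the multipliers of each level as decision variables at the next, so their size more than doubles with each level when inequalities are present. Lee et al. [3] proposed a reduced system in which the Lagrangians are differentiated only with respect to the original variables.

The central result of [3] is that the reduction leaves the primal solutions of a quadratic game unchanged. It has an equality-constrained form [3, Theorem 3.4] and an inequality-constrained form [3, Theorem 3.5]. The proof of the first compares two exponentially large block matrices. It establishes a column-space inclusion, propagates it through the levels by induction, and runs another induction for the opposite inclusion of solution sets. The proof of the second passes to the problem defined by the active constraints and matches the multipliers of two reduced systems. The corresponding comparison of complete systems is not written out there. We know of no other proof of either form.

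Our approach draws on ideas that are well known elsewhere. Nested null spaces are standard in prioritized robot control and hierarchical least squares [10, 2, 7], and Mangasarian [5] described the solution set of a convex quadratic program in similar terms. Our treatment of inequalities is a finite-dimensional version of the principle, familiar from Noether's theory, that a symmetry of a Lagrangian is a symmetry of its stationarity equations [6, Chapter 4]. See [11] for a Noether theorem with constraints. From [3] we retain the use of semidefiniteness and the device by which a positive innermost multiplier removes sign restrictions at the outer levels.

In this paper, we compare each system with one orthogonality condition in the player's own variables. This has three consequences. First, the equality-constrained equivalence takes a few lines and does not use the block structure; the column-space inclusions of [3] become corollaries. Second, the inequality-constrained equivalence follows from a lemma about one KKT step, so the complete system is never expanded. Third, we obtain an answer to the question about degenerate points raised in [3, Remark 3.6]. Our proofs use no result of [3]. Its results on nonquadratic games are outside our scope.

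## 2. Games of Ordered Preference

This section fixes notation and recalls the two KKT systems. We write $[K]=\{1,\dots,K\}$, and $\odot$ is the entrywise product.

### 2.1. Quadratic GOOPs and Their Equilibria

There are $N$ players with joint decision $z=(z^1,\dots,z^N)\in\mathbb R^n$. Player $i$ has constraints $H^iz=b^i$ and $G^iz\ge c^i$, and quadratic objectives $J^i_1(z),\dots,J^i_{K^i}(z)$ that are convex in $z^i$. A larger index means a higher priority.

A *primal solution* of a KKT system is a decision that can be completed by multipliers to a solution. Each system of the game consists of one subsystem per player, with its own multipliers. Hence $z$ is a primal solution if and only if every $z^i$ is a primal solution of player $i$'s subsystem with the other decisions $z^{\neg i}$ held fixed.

We therefore fix $i$ and $z^{\neg i}$, write $x=z^i$, and drop the player index. What remains are:

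- quadratic functions $J_1(x),\dots,J_K(x)$ with Hessians $A_k\succeq0$;
- affine constraints $h(x)=0$ and $g(x)\ge0$ with Jacobians $E$ and $G$.

The player's optimal sets are
$$
X_{K+1}=\{x: h(x)=0,\ g(x)\ge 0\},\qquad X_k=\operatorname*{arg\,min}_{x\in X_{k+1}}J_k(x).
$$
By convexity, local and global minimizers agree. The point $z$ is an *equilibrium* if $z^i\in X_1$ for every player.

### 2.2. The Complete KKT System

Given smooth constraints $\mathcal F(w)=0$, $\mathcal G(w)\ge0$ and an objective $J(w)$, put $L=J-\mu^\top\mathcal F-\nu^\top\mathcal G$. A *KKT step* produces the constraints $\mathcal F^+=0$, $\mathcal G^+\ge0$ in the variables $w^+=(w,\mu,\nu)$, where
$$
\mathcal F^+=(\nabla_wL,\ \nu\odot\mathcal G,\ \mathcal F),\qquad \mathcal G^+=(\mathcal G,\ \nu). \tag{2.1}
$$

Start from $w_{K+1}=x$ and $(\bar{\mathcal F}_{K+1},\bar{\mathcal G}_{K+1})=(h,g)$. The *complete system at level $k$* is the pair $(\bar{\mathcal F}_k,\bar{\mathcal G}_k)$, in the variables $w_k$, obtained by applying a KKT step with objective $J_k$ to level $k+1$. This is [3, (2.8)–(2.10)].

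### 2.3. The Reduced KKT System

For $k=K,\dots,1$, define
$$
\mathcal L_k=J_k-\lambda_k^\top h-\gamma_k^\top g-\sum_{m>k}\Big(\psi_{km}^\top\nabla_x\mathcal L_m+\phi_{km}^\top(\gamma_m\odot g)\Big).
$$
The *reduced system at level $k$* [3, (3.5)–(3.8)] is
$$
h=0,\quad g\ge0,\qquad \nabla_x\mathcal L_\ell=0,\quad \gamma_\ell\ge0,\quad\gamma_\ell\odot g=0\qquad(k\le\ell\le K). \tag{2.2}
$$
By downward induction, $\mathcal L_m-J_m$ is affine in $x$. So $\nabla_x^2\mathcal L_m=A_m$, and the equation $\nabla_x\mathcal L_\ell=0$ reads
$$
\nabla J_\ell(x)=E^\top\lambda_\ell+G^\top\Big(\gamma_\ell+\sum_{m>\ell}\phi_{\ell m}\odot\gamma_m\Big)+\sum_{m>\ell}A_m\psi_{\ell m}. \tag{2.3}
$$
At level $K$ the complete and reduced systems are identical. When no level is named, we mean level $1$.

## 3. Primal Equivalence Through Nested Null Spaces

We now state the condition to which both systems reduce, and then the two equivalence theorems. All proofs are in Appendix A.

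Let $x^*$ be feasible, let $\mathcal A=\{j:g_j(x^*)=0\}$, and let $G_{\mathcal A}$ consist of the corresponding rows of $G$. The directions left free by the constraints and by levels $k,\dots,K$ form the subspace
$$
\mathcal N_k=\ker E\cap\ker G_{\mathcal A}\cap\bigcap_{m=k}^{K}\ker A_m,\qquad k\in[K+1].
$$
The condition at level $k$ is
$$
\nabla J_\ell(x^*)\perp\mathcal N_{\ell+1}\qquad\text{for }\ell=k,\dots,K. \tag{3.1}
$$
We call $x^*$ *strictly complementary* if the level-$K$ system has a solution $(x^*,\lambda_K,\gamma_K)$ with $\gamma_{K,j}>0$ for all $j\in\mathcal A$.

**Lemma 3.1** (Reduced system). *Let $x^*$ be feasible. Suppose that there are no inequality constraints or that $x^*$ is strictly complementary. Then $x^*$ is a primal solution of the level-$k$ reduced system if and only if (3.1) holds.*

### 3.1. Equality Constraints

Suppose that there are no inequalities, so that $\mathcal N_k$ does not depend on $x^*$. To state [3, Theorem 3.4] in full, we recall its matrices. Give all players the same number $K$ of levels by appending zero objectives.

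Let $Q_k$ be the Jacobian of $z\mapsto(\nabla_{z^i}J^i_k(z))_{i\in[N]}$, and let $H$ stack the $H^i$. Let $\hat Q_k\succeq0$ and $\hat H$ be their block-diagonal parts with respect to the players. Set
$$
\bar R_K=\begin{bmatrix}\hat Q_K&\hat H^\top\\ \hat H&0\end{bmatrix},\qquad
\bar M_K=M_K=\begin{bmatrix}Q_K&\hat H^\top\\ H&0\end{bmatrix},
$$
and, for $k<K$,
$$
\bar R_k=\begin{bmatrix}\hat Q_k\oplus0&\bar R_{k+1}\\ \bar R_{k+1}&0\end{bmatrix},\quad
\bar M_k=\begin{bmatrix}Q_k\oplus0&\bar R_{k+1}\\ \bar M_{k+1}&0\end{bmatrix},\quad
M_k=\begin{bmatrix}Q_k\oplus0&R_{k+1}\\ M_{k+1}&0\end{bmatrix}. \tag{3.2}
$$
Here $\oplus\,0$ denotes padding with zeros, and $R_k$ is $\bar R_k$ with all rows after the first $n$ set to zero. The first $n$ rows consist of the blocks $\hat Q_k,\dots,\hat Q_K,\hat H^\top$ and zeros.

The matrices $\bar M_k$ and $M_k$ are the coefficient matrices of the game's complete and reduced systems at level $k$. This holds up to the order and signs of equations and multipliers, and up to zero rows and columns in $M_k$. Deleting their first $n$ columns leaves $\bar M_k^c$ and $M_k^c$.

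**Theorem 3.2** (Equivalence with equality constraints). *For a quadratic GOOP without inequality constraints:*

*(a) $\operatorname{Col}(R_k)\subseteq\operatorname{Col}(\bar R_k)$ for all $k\in[K]$.*

*(b) $\operatorname{Col}(M_k^c)\subseteq\operatorname{Col}(\bar M_k^c)$ for all $k\in[K-1]$.*

*(c) At every level $k\in[K]$, the complete and reduced systems have the same primal solutions.*

This is [3, Theorem 3.4] without the assumption that $\hat H$ has full row rank. We prove (c) first and deduce (a) and (b) from the same argument.

### 3.2. Inequality Constraints

With inequalities, the complete system is nonlinear and contains complementarity conditions between multipliers of different levels. We handle all of them at once by following a free direction through the KKT steps.

For a smooth vector field $V(w)$ on an open set, let $\partial_V$ denote the derivative along $V$. Call $V$ a *symmetry* of $(\mathcal F,\mathcal G)$ if
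$$
\partial_V\mathcal F=P\mathcal F,\qquad \partial_V\mathcal G=D\mathcal G \tag{3.3}
$$
for smooth matrix functions $P(w)$ and $D(w)$, with $D$ diagonal. A *combination* of $\mathcal F^+$ is a function $a^\top\mathcal F^+$ with smooth coefficients $a(w^+)$.

**Lemma 3.3** (One KKT step). *Let $V$ be a symmetry of $(\mathcal F,\mathcal G)$, and let $(\mathcal F^+,\mathcal G^+)$ be given by (2.1).*

*(a) $\partial_VJ$ is a combination of $\mathcal F^+$.*

*(b) If $\partial_VJ$ is constant, then $V^+=(V,\,-P^\top\mu,\,-D\nu)$ is a symmetry of $(\mathcal F^+,\mathcal G^+)$.*

**Theorem 3.4** (Equivalence with inequality constraints). *Let $x^*$ be strictly complementary and let $k\in[K]$. The following are equivalent:*

*(i) $x^*$ is a primal solution of the level-$k$ complete system;*

*(ii) $x^*$ is a primal solution of the level-$k$ reduced system;*

*(iii) condition (3.1) holds.*

*In particular, if every player is strictly complementary at every primal solution of either system of the game, then the two systems have the same primal solutions.*

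The last sentence is [3, Theorem 3.5] without the rank assumption on the equality and active constraints. As in that theorem, nothing is assumed about the multipliers of the outer levels.

### 3.3. Degenerate Points

The two results below are not needed for the theorems above. They show that strict complementarity cannot be dropped, and that the fault lies with the complete system.

**Proposition 3.5** (Exactness of the reduced system). *In any quadratic GOOP, the primal solution set of a player's level-$k$ reduced system is $X_k$. Hence the primal solutions of the game's reduced system are exactly the equilibria.*

**Example 3.6** (Failure of the complete system). Take one player with $x\in\mathbb R$, $g(x)=x$, $J_2=x^2/2$, and $J_1=-x$. The level-2 system is $x-\gamma=0$, $\gamma x=0$, $x\ge0$, $\gamma\ge0$. Its only solution is $x=\gamma=0$, and the active constraint has nonzero gradient.

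The reduced system holds at this point with $\psi_{12}=-1$ and all other multipliers zero. The complete system has the level-1 Lagrangian
$$
-x-\mu_1(x-\gamma)-\mu_2\gamma x-\nu_1x-\nu_2\gamma .
$$
Stationarity at the origin requires $-1-\mu_1-\nu_1=0$ and $\mu_1-\nu_2=0$. These give $\nu_1+\nu_2=-1$, contradicting $\nu\ge0$. So the complete system has no solution. This is the familiar failure of strong stationarity in programs with complementarity constraints; see [9].

## 4. Conclusion

For quadratic GOOPs, the complete and reduced KKT systems are two ways of writing the orthogonality condition (3.1), provided that the innermost level is strictly complementary. This gives a short proof of the equivalence theorems of [3] and removes their rank assumptions. At degenerate points the complete system can miss an equilibrium, while the reduced system remains exact. Lemma 3.3 holds for arbitrary smooth data and may be useful for nonquadratic games.

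## Appendix A. Proofs

**Proof of Lemma 3.1.** We have
$$
\mathcal N_{\ell+1}^\perp=\operatorname{Col}(E^\top)+\operatorname{Col}(G_{\mathcal A}^\top)+\sum_{m>\ell}\operatorname{Col}(A_m).
$$
In any solution of (2.2), every $\gamma_m$ vanishes off $\mathcal A$. The right side of (2.3) therefore lies in $\mathcal N_{\ell+1}^\perp$, which gives (3.1).

Conversely, assume (3.1). Without inequalities, the right side of (2.3) ranges over all of $\mathcal N_{\ell+1}^\perp$, so each level can be solved. In the strictly complementary case, keep $(\lambda_K,\gamma_K)$ and put $\gamma_\ell=0$ for $\ell<K$. Then $\phi_{\ell K}\odot\gamma_K$ ranges over all vectors supported on $\mathcal A$, and the same conclusion holds for every $\ell<K$. ∎

**Proof of Theorem 3.2.** (c) Let $Y_k$ be the set of feasible points satisfying (3.1), with $Y_{K+1}=\{h=0\}$. By Lemma 3.1, $Y_k$ is the primal solution set of the reduced system. The complete system consists of linear equations, so its solution set $S_k$ is affine or empty. We show by downward induction that

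> $Y_k$ is the projection of $S_k$ to the variable $x$, and $Y_k$ is empty or a translate of $\mathcal N_k$.

This is clear for $k=K+1$. Assume it for $k+1$.

A point $w\in S_{k+1}$ with first component $x$ extends to a point of $S_k$ exactly when $(\nabla J_k(x),0)$ lies in the row space of the equations defining $S_{k+1}$. That is, the vector must be orthogonal to $S_{k+1}-w$. The projection of $S_{k+1}-w$ is $Y_{k+1}-x=\mathcal N_{k+1}$, so the condition is $\nabla J_k(x)\perp\mathcal N_{k+1}$. Thus $S_k$ projects onto $Y_k$.

If $x\in Y_k$, then $x+d\in Y_k$ exactly when $d\in\mathcal N_{k+1}$ and $A_kd\perp\mathcal N_{k+1}$. These conditions force $d^\top A_kd=0$, hence $A_kd=0$. They are therefore equivalent to $d\in\mathcal N_k$. This completes the induction and proves (c).

(a) Apply the displayed statement to the one-player problem with objectives $\frac12z^\top\hat Q_\ell z$ and constraint $\hat Hz=0$. Its complete system is $\bar R_kw=0$, and its set $Y_k$ contains $0$ and so equals its $\mathcal N_k$. Thus the first $n$ entries of any $w\in\ker\bar R_k$ form a vector annihilated by $\hat Q_k,\dots,\hat Q_K$ and $\hat H$. Every column of $R_k$ is therefore orthogonal to $\ker\bar R_k$. Since $\bar R_k$ is symmetric, these columns lie in $\operatorname{Col}(\bar R_k)$.

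(b) By (3.2), $M_k^c$ is block antidiagonal with blocks $R_{k+1},\dots,R_K,M_K^c$. The matrix $\bar M_k^c$ has the same form, with blocks $\bar R_{k+1},\dots,\bar R_K,M_K^c$. Apply (a) to each pair $R_\ell,\bar R_\ell$. ∎

**Proof of Lemma 3.3.** By (3.3),
$$
V^\top\nabla_wL=\partial_VJ-\mu^\top P\mathcal F-\nu^\top D\mathcal G. \tag{A.1}
$$
Since $D$ is diagonal, the last term is a combination of the entries of $\nu\odot\mathcal G$. This proves (a).

For (b), we have $\partial_{V^+}\mathcal F=P\mathcal F$ and $\partial_{V^+}(\mathcal G,\nu)=(D\mathcal G,-D\nu)$, and hence $\partial_{V^+}(\nu\odot\mathcal G)=0$. It remains to treat $\nabla_wL$. Let a prime denote the derivative with respect to one coordinate of $w$. Then
$$
\begin{aligned}
\partial_{V^+}L'&=V^\top\nabla_wL'+\mu^\top P\mathcal F'+\nu^\top D\mathcal G'\\
&=-(V')^\top\nabla_wL-\mu^\top P'\mathcal F-\nu^\top D'\mathcal G .
\end{aligned}
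$$
The first line is the definition of $V^+$. The second is the derivative of (A.1), using $(\partial_VJ)'=0$. The result is a combination of $\mathcal F^+$, because $D'$ is diagonal. ∎

**Proof of Theorem 3.4.** Lemma 3.1 gives (ii) ⇔ (iii). We obtain (i) ⇔ (iii) from a single identity.

*Step 1: the identity.* Restrict $x$ to the open set where $g_j(x)>0$ for all $j\notin\mathcal A$. This set contains $x^*$. Let $\ell\in[K]$ and $d\in\mathcal N_{\ell+1}$.

The constant field $d$ is a symmetry of $(h,g)$. Indeed, $\partial_dh=0$, $\partial_dg_j=0$ for $j\in\mathcal A$, and $\partial_dg_j=\big((Gd)_j/g_j\big)\,g_j$ for $j\notin\mathcal A$.

For $m>\ell$, the function $d^\top\nabla J_m(x)$ is constant, since $A_md=0$. Lemma 3.3(b), applied for $m=K,\dots,\ell+1$, therefore extends $d$ to a symmetry of $(\bar{\mathcal F}_{\ell+1},\bar{\mathcal G}_{\ell+1})$ whose $x$-component is still $d$. By Lemma 3.3(a), there is a smooth function $a$ such that
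$$
d^\top\nabla J_\ell(x)=a(w_\ell)^\top\bar{\mathcal F}_\ell(w_\ell)\qquad\text{identically in }w_\ell. \tag{A.2}
$$

*Step 2: (i) ⇒ (iii).* At a solution of the level-$k$ complete system, $\bar{\mathcal F}_\ell=0$ for every $\ell\ge k$. So (A.2) gives (3.1).

*Step 3: (iii) ⇒ (i).* Start with the strictly complementary solution $(x^*,\lambda_K,\gamma_K)$ at level $K$. Suppose that it has been extended to a solution $w^*$ at level $\ell+1$, where $k\le\ell<K$. Let $W$ be the subspace of vectors $u$ such that $(u,0)$ lies in the row space of the Jacobian of $\bar{\mathcal F}_{\ell+1}$ at $w^*$. Then $W$ contains:

- the rows of $E$, from the equations $h=0$;
- the rows of $G_{\mathcal A}$, because for $j\in\mathcal A$ the gradient of $\gamma_{K,j}g_j$ at $w^*$ is $\gamma_{K,j}(\nabla g_j,0)$, with $\gamma_{K,j}>0$;
- $A_md$ for all $m>\ell$ and $d\in\mathcal N_{m+1}$, by differentiating the level-$m$ identity (A.2) at $w^*$, where $\bar{\mathcal F}_m=0$.

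Let $e\perp W$. The first two items give $e\in\mathcal N_{K+1}$. If $e\in\mathcal N_{m+1}$ with $m>\ell$, the third gives $e^\top A_me=0$, so $e\in\mathcal N_m$. Hence $W^\perp\subseteq\mathcal N_{\ell+1}$, and (3.1) yields $\nabla J_\ell(x^*)\in W$.

Thus some $\mu$ satisfies $\nabla_w(J_\ell-\mu^\top\bar{\mathcal F}_{\ell+1})=0$ at $w^*$, and $(w^*,\mu,0)$ solves the complete system at level $\ell$. Continuing down to level $k$ proves (i).

The statement about the game follows by applying (i) ⇔ (ii) to each player. ∎

**Proof of Proposition 3.5.** We use two standard facts about minimizing a differentiable convex function subject to affine equalities and inequalities [8, §28]. A feasible point is a minimizer if and only if it has KKT multipliers. Moreover, multipliers for one minimizer are multipliers for every minimizer.

We claim that (2.2) has a solution whenever $X_k\neq\emptyset$, and that for any solution $(x,\eta)$, where $\eta$ collects the multipliers,
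$$
\{y:(y,\eta)\text{ solves (2.2)}\}=X_k .
$$
This is trivial for $k=K+1$. Assume it for $k+1$, and freeze the multipliers of any solution at level $k+1$. The level-$(k+1)$ conditions then become affine constraints on $x$ that describe $X_{k+1}$. By the definition of $\mathcal L_k$, the level-$k$ system is the KKT system for minimizing $J_k$ under these constraints.

If $X_k\ne\emptyset$, then $X_{k+1}\neq\emptyset$, so such frozen multipliers exist, and the first fact gives a solution at level $k$. Every solution at level $k$ arises in this way, so the two facts together give the displayed equality. ∎
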